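\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}[1]{\llbracket #1 \rrbracket}
\newcommand{\half}{\tfrac12}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\EO}{\mathrm{EO}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{The cost of fairness via a weighted median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Menon and Williamson showed that the best classifier under a cost-sensitive
fairness requirement compares the class-probability with an instance-dependent
threshold, and they expressed the resulting loss of accuracy through this
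threshold. We give an elementary proof of their theorem. First, we centre the
classifier, which turns the requirement into a bound on one absolute value.
Second, we take the Lagrange multiplier to be a median of an explicit measure on
the line; the definition of a median then yields both feasibility and
optimality. Third, we read off the fairness frontier. The proof uses no duality
theorem, no continuity assumption and no division into regimes, and it applies
on every instance space.
\end{abstract}

\section{Introduction}

Suppose a lender must decide which applicants receive a loan, while keeping the
approval rates of two groups close to one another. Which decision rule is then
the most accurate, and how much accuracy does the requirement cost?
\citet{MW17} answered both questions. The best rule thresholds the probability
of repayment at a level that depends on the applicant, and the cost is incurred
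on those applicants for whom this shift changes the decision. We refer to these
statements, their Propositions 3, 4 and 9, as their \emph{main theorem}.

The theorem has an easy part and a harder part. When fairness enters as a
\emph{penalty} with a given weight $\lambda$, one minimises pointwise. When it
enters as a \emph{constraint}, one must produce a suitable $\lambda$, together
with a way of breaking ties that meets the constraint. Existing proofs do this
by linear programming duality, by first-order conditions for a dual problem, or
by inverting disparity functions (see \S\ref{sec:related}).

In this paper, we replace that step by the existence of a median. Our
contributions are as follows.
\begin{itemize}
\item[\textbf{C1:}] We prove the main theorem for arbitrary distributions,
treating demographic parity and equality of opportunity together
(Theorem~\ref{thm:main}). The multiplier and the tie-breaking rule are explicit.
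\item[\textbf{C2:}] We deduce the convexity of the frontier, and the exact range
in which fairness is free (Corollaries~\ref{cor:lad}, \ref{cor:free}). This
recovers Lemma 7 of \citet{MW17} and sharpens their Proposition 8.
\item[\textbf{C3:}] We show that the last formula of their Proposition 9 needs
amending, and prove the amended form (Theorem~\ref{thm:main}(c),
Appendix~\ref{app:examples}).
\end{itemize}
The proof of the theorem is in Appendix~\ref{app:proofs}. It relies on no cited
result.

\section{Background and notation}

We begin with the objects that appear in the theorem.

\subsection{Cost-sensitive risks}

Let $(X,Y,\bar Y)\sim D_{\mathrm{jnt}}$, where the instance $X$ lies in a
measurable space $\mathcal X$, and the target $Y$ and sensitive feature $\bar Y$
lie in $\{0,1\}$. Write $\ind{\cdot}$ for the indicator, $\pi=\Pr(Y=1)$, and
\[
\eta(x)=\Pr(Y=1\mid x),\qquad
\eta_{\DP}(x)=\Pr(\bar Y=1\mid x),\qquad
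\eta_{\EO}(x)=\Pr(\bar Y=1\mid x,\,Y=1).
\]
A \emph{classifier} is a measurable $f\colon\mathcal X\to[0,1]$, giving the
probability of a positive prediction. We omit the argument $X$ inside
expectations. For costs $c,\bar c\in[0,1]$, the performance and fairness
measures are
\begin{align*}
R(f)&=\E\bigl[(1-c)\,Y(1-f)+c\,(1-Y)f\bigr],\\
S(f)&=\bar\E\bigl[(1-\bar c)\,\bar Y(1-f)+\bar c\,(1-\bar Y)f\bigr].
\end{align*}
For \emph{demographic parity} (DP), $\bar\E=\E$. For \emph{equality of
opportunity} (EO), $\bar\E=\E[\,\cdot\mid Y=1]$, which presupposes $\pi>0$. We
write $\bar\eta$ for $\eta_{\DP}$ or $\eta_{\EO}$ accordingly.

\subsection{Fairness-aware learning}

A large $S(f)$ means that $f$ predicts the sensitive feature badly. Since the
same should be true of $1-f$, one uses
$S^\diamond(f)=\min\{S(f),S(1-f)\}$. \citet{MW17} pose two problems.

\begin{problem}\label{prb:pen}
For a weight $\lambda\in\Real$, minimise $R(f)-\lambda S(f)$.
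\end{problem}

\begin{problem}\label{prb:con}
For a level $\tau\in\Real$, minimise $R(f)$ subject to $S^\diamond(f)\ge\tau$.
\end{problem}

The \emph{fairness frontier} $F(\tau)$ is the optimal value of
Problem~\ref{prb:con} minus $\inf_f R(f)$. We say that $f$ \emph{thresholds} a
function $s$ if $f=\ind{s>0}$ almost surely on $\{s\ne0\}$.

\section{A centred view of fairness measures}

The constraint is symmetric about the coin toss $f\equiv\half$. We therefore
identify each classifier $f$ with $g=2f-1$, which takes values in $[-1,1]$. Put
\begin{equation}\label{eq:ab}
a=\eta-c,\qquad
b=\begin{cases}
\eta_{\DP}-\bar c&\text{for DP},\\
\pi^{-1}\eta\cdot(\eta_{\EO}-\bar c)&\text{for EO},
\end{cases}
\qquad s_\lambda=a-\lambda b .
\end{equation}
These are bounded functions, and $s_\lambda$ is the scorer in Propositions 3
and 4 of \citet{MW17}. The familiar linearity of cost-sensitive risks takes the
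following form.

\begin{lemma}\label{lem:centre}
Every classifier satisfies $R(f)=R(\half)-\half\E[ag]$ and
$S(f)=S(\half)-\half\E[bg]$.
\end{lemma}

Replacing $f$ by $1-f$ negates $g$, so that
$S^\diamond(f)=S(\half)-\half|\E[bg]|$. Set $\tau_{\max}=S(\half)$.
Problem~\ref{prb:con} thus reads
\begin{equation}\label{eq:centred}
\text{maximise }\E[ag]\quad\text{subject to}\quad|\E[bg]|\le\delta,
\qquad\text{where }\delta=2(\tau_{\max}-\tau).
\end{equation}
It is feasible exactly when $\tau\le\tau_{\max}$. Constraints on the mean
difference and on disparate impact also have this form
(Appendix~\ref{app:mddi}).

\section{Bayes-optimal classifiers from a median}

We now introduce the measure whose median solves Equation~\ref{eq:centred}, and
state the theorem.

\subsection{The ratio measure}

The ratio $a/b$ is the rate at which an instance exchanges accuracy for
fairness. Give this ratio the weight $|b|$, and \emph{place the tolerance
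$\delta$ as an extra mass at zero}. For $\tau\le\tau_{\max}$, this defines a
finite Borel measure on $\Real$,
\begin{equation}\label{eq:nu}
\nu(A)=\E\bigl[\,|b|\cdot\ind{b\ne0,\ a/b\in A}\,\bigr]+\delta\cdot\ind{0\in A}.
\end{equation}
A \emph{median} of $\nu$ is a real $\lambda$ such that neither
$(-\infty,\lambda)$ nor $(\lambda,\infty)$ carries more than half of the mass.
Equivalently,
\begin{equation}\label{eq:median}
\nu(\lambda,\infty)-\nu(-\infty,\lambda)+\theta\cdot\nu\{\lambda\}=0
\quad\text{for some }\theta\in[-1,1].
\end{equation}
A median always exists: take the least $t$ with
$\nu(-\infty,t]\ge\half\nu(\Real)$, or any real number if $\nu=0$.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Fix an arbitrary $D_{\mathrm{jnt}}$, costs $c,\bar c\in[0,1]$, and either notion
of fairness.
\begin{itemize}
\item[(a)] For every $\lambda\in\Real$, the solutions of Problem~\ref{prb:pen}
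are exactly the classifiers that threshold $s_\lambda$.
\item[(b)] Let $\tau\le\tau_{\max}$, and let $\lambda$ be any median of $\nu$.
Then Problem~\ref{prb:con} has a solution. Every solution $f^*$ thresholds
$s_\lambda$, and so also solves Problem~\ref{prb:pen}.
\item[(c)] For such $\lambda$ and $f^*$, and with $f_0=\ind{\eta>c}$,
\begin{align}
F(\tau)&=\E\bigl[(c-\eta)(f^*-f_0)\bigr]\label{eq:F1}\\
&=\E\bigl[\,|\eta-c|\cdot\ind{(\eta-c)\,s_\lambda<0}\,\bigr]
+\E\bigl[\,|\eta-c|\cdot|f^*-f_0|\cdot\ind{s_\lambda=0}\,\bigr].\label{eq:F2}
\end{align}
\end{itemize}
\end{theorem}

Part (a) comprises Propositions 3 and 4 of \citet{MW17}, while (b) and (c) give
their Proposition 9. Three remarks make the correspondence precise.

First, we spell out two conventions. Classifiers are compared up to null sets,
which no risk can detect. Also, $\tau$ is taken to be feasible, as is assumed in
their Appendix D.

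Second, for deterministic $f^*$ they state Equation~\ref{eq:F2} without its last
term, and with the DP form of the scorer. The last term vanishes when ties have
probability zero, but determinism alone does not remove it
(Example~\ref{ex:tie}). Under EO, one has to use the EO scorer
(Example~\ref{ex:eo}). Both amendments are therefore forced.

Third, nothing prevents $\bar Y$ from being a coordinate of $X$. In that case
$\bar\eta=\bar Y$, and (a) gives the group-wise rules of their Corollaries 5
and 14.

\subsection{Relation to existing work}\label{sec:related}

Threshold rules for exact fairness go back to \citet{HPS16} and \citet{CD17}.
Our proofs of (a) and (c) are the usual pointwise calculations, as in
\citet{Elkan01} and \citet{MW17}. The simplification lies in (b), to which we
know of three earlier routes.

The first is linear programming. \citet{MW17} invoke strong duality, in an
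argument that covers finite $\mathcal X$. \citet{XZ24} work with a dual program
and complementary slackness, and assume that ties are null. We prove directly
the instance of duality that is needed.

The second is to optimise the dual function and extract feasibility from its
first-order conditions \citep{Chzhen19,Denis21}. This requires showing that the
optimum is attained and computing a subdifferential of an expectation; ties are
excluded by a continuity assumption. None of these steps occurs in our proof.

The third, and the closest to ours, is due to \citet{ZJCD24}. They combine the
generalised Neyman--Pearson lemma \citep[see][]{DW51,LR05} with an explicit
choice of threshold, and they allow ties. Thus we do not claim that validity
with ties is new. In the account of this construction given by \citet{ZCD24},
one introduces two one-sided disparity functions, decides which group is
disadvantaged, distinguishes three regimes for the tolerance, and chooses a
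randomisation for each group. A median of $\nu$ plays the role of their
threshold, but makes these distinctions unnecessary. The weight $|b|$ merges the
two groups into one positive measure. The mass at zero accounts for both sides
of the constraint, and for the possibility that it is slack. The single number
$\theta$ settles every tie. In return, we handle only one two-sided constraint,
whereas several of the works above handle many.

The ingredients have precedents. Taking a quantile of a ratio and randomising at
the atom is the classical construction of a most powerful test
\citep[Theorem 3.2.1]{LR05}. Up to sign and scale, $b/a$ is the bias score of
\citet{CKL24}, who assume that it has a continuous distribution. For exact
demographic parity, \citet{DG24} find the threshold by balancing two
distribution functions. Finally, weighted medians have been used for least
absolute deviations regression since Laplace and Edgeworth, and the device of
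treating an $\ell_1$ penalty as an additional observation at zero is known from
the lasso literature \citep{WLJ07,WL08}. Our contribution is to apply that
device to the fairness tolerance, so that Equation~\ref{eq:median} by itself
certifies an optimal classifier.

\section{Quantifying the accuracy-fairness tradeoff}

The same argument describes the frontier as a whole.

\subsection{The frontier as a regression residual}

\begin{corollary}\label{cor:lad}
For every $\tau\le\tau_{\max}$,
\[
2F(\tau)=\E|a|-\min_{\mu\in\Real}\bigl\{\E|a-\mu b|+\delta|\mu|\bigr\},
\]
and each median of $\nu$ attains the minimum. In particular, $F$ is convex and
non-decreasing.
\end{corollary}

Fairness is thus costly to the extent that $b$ explains $a$ in a penalised least
absolute deviations regression. The expression in braces is the counterpart of
the dual objectives in \citet{Chzhen19} and \citet{Denis21}. Here it is a
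by-product of the proof.

\subsection{When fairness is free}

Split $\E|b|$ according to whether the target and sensitive scores are aligned:
\[
p=\E\bigl[|b|\,\ind{ab>0}\bigr],\qquad
n=\E\bigl[|b|\,\ind{ab<0}\bigr],\qquad
z=\E\bigl[|b|\,\ind{a=0}\bigr].
\]

\begin{corollary}\label{cor:free}
For $\tau\le\tau_{\max}$, we have $F(\tau)=0$ if and only if
$\tau\le\tau_{\max}-\half(|p-n|-z)$.
\end{corollary}

Proposition 8 of \citet{MW17} gives the sufficient condition
$\tau\le\tau^*=\min\{p,n\}+m$, where
$m=\bar\E\min\{(1-\bar c)\bar\eta,\ \bar c(1-\bar\eta)\}$ is their negated
$f$-divergence written out. The identity $2\min\{u,v\}=u+v-|u-v|$ gives
$m=\tau_{\max}-\half(p+n+z)$, and then
$\tau^*=\tau_{\max}-\half(|p-n|+z)$. Corollary~\ref{cor:free} therefore contains
their result, and shows that the exact cutoff is
$\min\{\tau^*+z,\tau_{\max}\}$.

\begin{example}
Take their illustration with $X$ uniform on $[-1,1]$, $\eta=\ind{x>0}$,
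$\eta_{\DP}=\ind{x>t}$ for $t\in[0,1]$, and $c=\bar c=\half$. Then
$\tau_{\max}=\frac14$, and $\nu$ has masses $\frac t4$, $\half-2\tau$ and
$\half-\frac t4$ at $-1$, $0$ and $1$. So $0$ is a median for $\tau\le\frac t4$,
and $1$ is a median thereafter. Corollary~\ref{cor:lad} gives
$F(\tau)=\max\{0,\tau-\frac t4\}$.
\end{example}

\section{Conclusion and future work}

Once the tolerance is regarded as a mass at zero, the multiplier for a
cost-sensitive fairness constraint is a median, and the theorem of Menon and
Williamson follows from the balance of mass around it. Two questions seem worth
pursuing. One is whether bounds for sample medians simplify the estimation of
the frontier, for which \citet{Sharma26} use bisection. The other is whether an
equally direct argument exists for several constraints, as in equalised odds.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2024)]{CKL24}
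W.~Chen, Y.~Klochkov and Y.~Liu.
Post-hoc bias scoring is optimal for fair classification.
\emph{ICLR}, 2024. arXiv:2310.05725.

\bibitem[Chzhen et~al.(2019)]{Chzhen19}
E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto and M.~Pontil.
Leveraging labeled and unlabeled data for consistent fair binary classification.
\emph{NeurIPS}, 2019.

\bibitem[Corbett-Davies et~al.(2017)]{CD17}
S.~Corbett-Davies, E.~Pierson, A.~Feller, S.~Goel and A.~Huq.
Algorithmic decision making and the cost of fairness. \emph{KDD}, 2017.

\bibitem[Dantzig and Wald(1951)]{DW51}
G.~B. Dantzig and A.~Wald.
On the fundamental lemma of Neyman and Pearson.
\emph{Ann. Math. Statist.}, 22(1):87--93, 1951.

\bibitem[Denis et~al.(2021)]{Denis21}
C.~Denis, R.~Elie, M.~Hebiri and F.~Hu.
Fairness guarantee in multi-class classification. arXiv:2109.13642, 2021.

\bibitem[Divol and Gaucher(2024)]{DG24}
V.~Divol and S.~Gaucher.
Demographic parity in regression and classification within the unawareness
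framework. arXiv:2409.02471, 2024.

\bibitem[Elkan(2001)]{Elkan01}
C.~Elkan. The foundations of cost-sensitive learning. \emph{IJCAI}, 2001.

\bibitem[Hardt et~al.(2016)]{HPS16}
M.~Hardt, E.~Price and N.~Srebro.
Equality of opportunity in supervised learning. \emph{NIPS}, 2016.

\bibitem[Lehmann and Romano(2005)]{LR05}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}. Springer, 3rd edition, 2005.

\bibitem[Menon and Williamson(2017)]{MW17}
A.~K. Menon and R.~C. Williamson.
The cost of fairness in classification. arXiv:1705.09055, 2017.

\bibitem[Sharma et~al.(2026)]{Sharma26}
M.~Sharma, O.~Ko\c{c}, A.~Deshpande, T.~Ishida, G.~Niu, R.~R. Shah and
M.~Sugiyama.
Practical estimation of the Bayes optimal fairness-accuracy tradeoff with soft
labels. arXiv:2611.06027, 2026.

\bibitem[Wang et~al.(2007)]{WLJ07}
H.~Wang, G.~Li and G.~Jiang.
Robust regression shrinkage and consistent variable selection through the
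LAD-lasso. \emph{J. Bus. Econom. Statist.}, 25(3):347--355, 2007.

\bibitem[Wu and Lange(2008)]{WL08}
T.~T. Wu and K.~Lange.
Coordinate descent algorithms for lasso penalized regression.
\emph{Ann. Appl. Statist.}, 2(1):224--244, 2008.

\bibitem[Xian and Zhao(2024)]{XZ24}
R.~Xian and H.~Zhao.
A unified post-processing framework for group fairness in classification.
arXiv:2405.04025, 2024.

\bibitem[Zeng et~al.(2024a)]{ZJCD24}
X.~Zeng, K.~Jiang, G.~Cheng and E.~Dobriban.
Bayes-optimal fair classification with linear disparity constraints via pre-,
in-, and post-processing. arXiv:2402.02817, 2024.

\bibitem[Zeng et~al.(2024b)]{ZCD24}
X.~Zeng, G.~Cheng and E.~Dobriban.
Minimax optimal fair classification with bounded demographic disparity.
arXiv:2403.18216, 2024.

\end{thebibliography}

\appendix

\section{Proofs of results in main body}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:centre}]
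The integrands of $R$ and $S$ are affine in $f$, with slopes $c-Y$ and
$\bar c-\bar Y$. Since $f-\half=\half g$,
\[
R(f)-R(\half)=-\half\E[(Y-c)g],\qquad
S(f)-S(\half)=-\half\E[W(\bar Y-\bar c)g],
\]
where $W=1$ for DP and $W=Y/\pi$ for EO. Now condition on $X$, using
$\E[Y-c\mid X]=a$ and $\E[W(\bar Y-\bar c)\mid X]=b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:centre}, Problem~\ref{prb:pen} asks us to maximise
$\E[s_\lambda g]$. As $s_\lambda g\le|s_\lambda|$ pointwise, the maximum is
$\E|s_\lambda|$, and it is attained exactly when $f$ thresholds $s_\lambda$.

\medskip\noindent
(b) Every $g$ that is feasible for Equation~\ref{eq:centred} satisfies
\begin{equation}\label{eq:bound}
\E[ag]=\E[s_\lambda g]+\lambda\,\E[bg]\le\E|s_\lambda|+\delta|\lambda|.
\end{equation}
We exhibit a feasible $g^*$ attaining this bound. Take $\theta$ from
Equation~\ref{eq:median}, and let
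$\sigma(t)=\sign(t-\lambda)+\theta\,\ind{t=\lambda}$, with $\sign0=0$. Then
\[
|\sigma|\le1,\qquad(t-\lambda)\,\sigma(t)=|t-\lambda|,\qquad
\textstyle\int\sigma\,d\nu=0 .
\]
Define
\[
g^*=\sign(b)\,\sigma(a/b)\ \text{ on }\{b\ne0\},\qquad
g^*=\sign(a)\ \text{ on }\{b=0\}.
\]
On $\{b\ne0\}$ we have
$s_\lambda g^*=|b|\,(a/b-\lambda)\,\sigma(a/b)=|s_\lambda|$, and on $\{b=0\}$ we
have $s_\lambda g^*=|a|=|s_\lambda|$. By the definition of $\nu$,
\[
0=\textstyle\int\sigma\,d\nu=\E[bg^*]+\delta\,\sigma(0).
\]
Hence $|\E[bg^*]|\le\delta$, and
$\lambda\,\E[bg^*]=\delta\,(0-\lambda)\,\sigma(0)=\delta|\lambda|$. So $g^*$ is
feasible and attains the bound, and is therefore a solution. Any other solution
$g$ attains the bound too. This forces $\E[s_\lambda g]=\E|s_\lambda|$, so the
corresponding classifier thresholds $s_\lambda$.

\medskip\noindent
(c) By (a) with weight zero, $f_0$ minimises $R$. Lemma~\ref{lem:centre} then
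gives $F(\tau)=R(f^*)-R(f_0)=\E[-a(f^*-f_0)]$, which is Equation~\ref{eq:F1}.
Since $f_0=\ind{a>0}$, the integrand equals $|a|\,|f^*-f_0|$. Almost surely on
$\{s_\lambda\ne0\}$ we have $f^*=\ind{s_\lambda>0}$, and there the integrand is
$|a|\,\ind{as_\lambda<0}$. Adding the contribution of $\{s_\lambda=0\}$ gives
Equation~\ref{eq:F2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lad}]
Equation~\ref{eq:bound} holds with any real $\mu$ in place of $\lambda$, and for
$g^*$ it is an equality at the median $\lambda$. So the minimum in the statement
is $\E[ag^*]$. By Lemma~\ref{lem:centre}, $2F(\tau)=\E|a|-\E[ag^*]$. Since
$\delta=2(\tau_{\max}-\tau)$, this exhibits $F$ as a maximum of non-decreasing
affine functions of $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The stated condition is $|p-n|\le z+\delta$. The measure $\nu$ gives masses $n$,
$z+\delta$ and $p$ to $(-\infty,0)$, $\{0\}$ and $(0,\infty)$. So if the
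condition holds, then $0$ is a median, $f^*$ minimises $R$ by
Theorem~\ref{thm:main}(b), and $F(\tau)=0$. Conversely, if $F(\tau)=0$, then
$f^*$ minimises $R$, and so it thresholds $a$. This gives
$|\E[bg^*]-(p-n)|\le z$, and feasibility yields $|p-n|\le z+\delta$.
\end{proof}

\section{Mean difference and disparate impact}\label{app:mddi}

\citet{MW17} reduce these two measures to cost-sensitive risks. For
completeness, we give the reduction in centred form. Assume that
$\bar\pi=\bar\E[\bar Y]$ lies in $(0,1)$. Put $w=1$ for DP and $w=\eta/\pi$ for
EO. The rate of positive predictions in group $y$ is $r_y(f)=\E[u_yf]$, where
\[
u_1=w\bar\eta/\bar\pi,\qquad u_0=w(1-\bar\eta)/(1-\bar\pi),\qquad
\E[u_0]=\E[u_1]=1 .
\]
The mean difference constraint $|r_1(f)-r_0(f)|\le\epsilon$ is then
$|\E[(u_1-u_0)g]|\le2\epsilon$. For $\kappa\in[0,1]$, the symmetrised disparate
impact constraint asks that $r_0\ge\kappa r_1$ for both $f$ and $1-f$. This is
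$|\E[(\kappa u_1-u_0)g]|\le1-\kappa$. Finally, $\kappa u_1-u_0$ is a positive
multiple of $b=w(\bar\eta-\bar c)$ for
$\bar c=\bar\pi/(\bar\pi+\kappa(1-\bar\pi))$, and $\kappa=1$ covers $u_1-u_0$.
Both constraints are therefore instances of Equation~\ref{eq:centred}.

\section{Why the frontier formula needs amending}\label{app:examples}

For deterministic $f^*$, Proposition 9 of \citet{MW17} states that
$F(\tau)=\E[B_\lambda]$, where
\[
B_\lambda=|\eta-c|\cdot\ind{(\eta-c)(\eta-c-\lambda(\bar\eta-\bar c))<0}.
\]
In both examples below, $X=(U,V)$, where $U\in[0,1]$ and $V$ is an independent
uniform sign. We take $\bar Y=(1+V)/2$, $\eta=(1+UV)/2$ and $c=\bar c=\half$.
Then $a=UV/2$, $\tau_{\max}=\frac14$ and $B_\lambda=\half U\,\ind{U<\lambda}$.

\begin{example}[Ties]\label{ex:tie}
Consider DP, with $\Pr(U=\half)=\frac14$ and
$\Pr(U=\half+2^{-k})=\frac34\cdot2^{-k}$ for $k\ge1$. Here $b=V/2$ and $a/b=U$.
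At $\tau=\frac18$, the measure $\nu$ has mass $\frac14$ at $0$, mass $\frac18$
at $\half$, and mass $\frac38$ above $\half$. So $\lambda=\half$ and $\theta=-1$
satisfy Equation~\ref{eq:median}. The resulting $f^*$ is deterministic: it
reverses $f_0$ exactly on $\{U=\half\}$. Thus $F(\frac18)=\frac1{16}$, whereas
$\E[B_{1/2}]=0$.

No other choice of multiplier or classifier helps. A classifier that thresholds
$s_\mu$ has excess risk $0$ if $\mu<\half$, and more than $\frac1{16}$ if
$\mu>\half$. If $\mu=\half$, only $f^*$ has excess risk $\frac1{16}$.
\end{example}

\begin{example}[Equality of opportunity]\label{ex:eo}
Consider EO, with $U$ uniform. Here $b=(1+UV)V/2$ and $a/b=U/(1+UV)$, so ties
are null. The event $\{a/b<\frac13\}$ is
$\{V=1,\,U<\half\}\cup\{V=-1,\,U<\frac14\}$. Its $|b|$-weight is
$\frac{27}{128}$, out of $\E|b|=\frac{64}{128}$. At $\tau=\frac{27}{128}$ we
have $\delta=\frac{10}{128}$, so $\lambda=\frac13$ is a median. Integrating
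$|a|$ over the event gives $F(\tau)=\frac5{128}$, whereas
$\E[B_{1/3}]=\frac1{36}$. The excess risk of thresholding $s_\mu$ is
non-decreasing in $\mu$, and strictly increasing near $\frac13$, so again no
other multiplier is available.
\end{example}

\end{document}
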